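# Hyperbolic polynomials and the rigidity of the distribution of the largest eigenvalue of a singular beta-Wishart matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shimizu and Hashiguchi found the distribution of the largest eigenvalue of a singular beta-Wishart matrix of rank $n$ for $\beta=1,2,4$. Their formula is a distribution function for every $\beta>0$. We determine when it describes sums of i.i.d. positive semidefinite terms, with eigenvalues defined by an arbitrary hyperbolic polynomial of degree $n\ge2$. Suppose that the largest eigenvalue of one term has the law prescribed for identity covariance, and that for infinitely many $m$ the largest eigenvalue of a sum of $m$ terms is stochastically no larger than prescribed. We prove that the terms are then rank-one Wishart elements of a simple Euclidean Jordan algebra. Hence $\beta\in\{1,2,4\}$, or $n=2$ and $\beta$ is an integer, or $(\beta,n)=(8,3)$. For all other parameters, if single terms have the prescribed law, some finite sum has an error bounded below by a non-explicit positive constant that depends only on $\beta$ and $n$.

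## 1. Introduction

The exact distribution of the largest eigenvalue of a real Wishart matrix goes back to Constantine [3] and Sugiyama [21]. Uhlig [22] and Srivastava [19] developed the theory of singular Wishart matrices. Shimizu and Hashiguchi [17] introduced heterogeneous hypergeometric functions and obtained the distribution of the largest eigenvalue of $W=XX^*$, where $X$ is an $m\times n$ Gaussian matrix with $m>n$. Their functions make sense for every $\beta>0$, but their theorem on $W$ is confined to $\beta=1,2,4$. In these cases the nonzero eigenvalues of $W$ are those of $\lambda_1Y_1+\cdots+\lambda_mY_m$, where the $\lambda_i$ are the population eigenvalues and the $Y_i$ are i.i.d. $n\times n$ matrices of rank one.

Several authors have gone beyond these three values. Dumitriu and Edelman [6] gave bidiagonal models for all $\beta$. Forrester [10] and Dubbs et al. [5] gave recursive models with general covariance, and Edelman and Koev [8] derived distributions of the extreme eigenvalues. These models do not retain the sum of i.i.d. terms. Edelman [7] proposed to calculate with formal "ghost" Gaussian entries of any dimension $\beta$. Díaz-García and Gutiérrez-Jáimez [4] included the octonions, while Forrester [11] found that the direct octonion construction works in size two and breaks down in size three. Jensen [13] and Letac and Wesołowski [15] derived Jordan algebras from statistical assumptions on whole matrices. We know of no earlier result that derives them from the distribution of one eigenvalue.

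In this paper, we determine how far the theorem of [17] extends. To avoid choosing an algebra in advance, we let the $n\ge 2$ eigenvalues be defined by any hyperbolic polynomial of degree $n$, on a space of any finite dimension. We call $(\beta,n)$ *admissible* if
$$\beta\in\{1,2,4\},\qquad\text{or}\quad n=2\text{ and }\beta\in\mathbb N,\qquad\text{or}\quad(\beta,n)=(8,3).$$

In Section 2, we state the formula for general $\beta$ and estimate its two tails. In Section 3, we introduce hyperbolic systems and deduce from the known theory of symmetric cones that the formula holds for all admissible pairs.

The main result is the converse in Section 4. Consider i.i.d. positive semidefinite terms whose largest eigenvalue has the law prescribed for one term. Unless they are the standard Wishart elements of an admissible pair, the largest eigenvalue of every sufficiently long sum exceeds some level with greater probability than the formula allows. Only identity covariance is used.

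In Section 5, we bound this excess from below for non-admissible pairs, uniformly over all models. When all subsums are considered, the terms may be dependent, provided that their largest eigenvalues are pairwise independent. An example shows that the number of terms required must grow with $\beta$ when $n=2$.

## 2. Distribution of the largest eigenvalue for general $\beta$

Fix $\beta>0$ and $n\ge2$, and put
$$\theta=\beta/2,\qquad N=n+\theta n(n-1),\qquad \phi(t)=(1-t/\theta)^{-\theta}.$$
The letter $c$ denotes positive constants that depend only on $\beta$ and $n$. Further dependence is shown by subscripts.

For a partition $\kappa$ of $k$, let $C_\kappa$ be the Jack polynomial, normalized by $\sum_{\kappa\vdash k}C_\kappa(A)=(\operatorname{tr}A)^k$, and let $(a)_\kappa=\prod_i(a-(i-1)\theta)_{\kappa_i}$. For diagonal matrices $A$ and $B$ of orders $m\ge n$, the heterogeneous hypergeometric function of [17] is
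$${}_0F_0(A,B)=\sum_\kappa\frac{C_\kappa(A)C_\kappa(B)}{k!\,C_\kappa(I_m)},$$
summed over partitions with at most $n$ parts. Inserting $(a)_\kappa/(b)_\kappa$ in each term gives ${}_1F_1(a;b;A,B)$.

We use the following known facts. Jack polynomials have nonnegative coefficients, which are rational in $\beta$. By Stanley [20],
$$(n\theta)_\kappa C_\kappa(I_m)=(m\theta)_\kappa C_\kappa(I_n),\qquad \sum_\kappa\frac{(n\theta)_\kappa C_\kappa(A)C_\kappa(B)}{k!\,C_\kappa(I_n)}=\prod_{i,j}(1-a_ib_j)^{-\theta},\tag{1}$$
where all $|a_ib_j|<1$. Adding $sI$ to one argument of ${}_0F_0$ multiplies the function by the exponential of $s$ times the trace of the other argument [1]. Finally, let $L=\operatorname{diag}(\ell_1,\dots,\ell_n)$ and
$$w(L)=\prod_j\ell_j^{\theta(m-n+1)-1}\prod_{i<j}(\ell_i-\ell_j)^\beta,\qquad \ell_1>\dots>\ell_n>0.$$
By Brennecken and Rösler [2, Theorem 3.5], for $B>0$,
$$\int{}_0F_0(-B,L)\,C_\kappa(L)\,w(L)\,d\ell=c_m(m\theta)_\kappa|B|^{-m\theta}C_\kappa(B^{-1}).\tag{2}$$

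For $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_m)>0$, the joint density in [17, Theorem 6] is
$$f(L)=c_m^{-1}\theta^{mn\theta}|\Sigma|^{-n\theta}\,w(L)\,{}_0F_0(-\theta\Sigma^{-1},L).\tag{3}$$
Termwise integration with Kadell's Selberg–Jack integral [14] gives, for every $\beta>0$, the formula of [17, Theorem 8]:
$$\Pr(\ell_1<x)=\frac{\Gamma_n^\beta\{(n-1)\theta+1\}\,(\theta x)^{mn\theta}}{\Gamma_n^\beta\{(m+n-1)\theta+1\}\,|\Sigma|^{n\theta}}\;{}_1F_1\big(m\theta;(m+n-1)\theta+1;-\theta x\Sigma^{-1},I_n\big).\tag{4}$$
Here $\Gamma_n^\beta$ is the multivariate gamma function.

**Lemma 1.** *The function (3) is a probability density. For small $D=\operatorname{diag}(d_1,\dots,d_n)\ge0$,*
$$\mathrm E\,{}_0F_0(D,L)=\prod_{i,j}(1-\lambda_id_j/\theta)^{-\theta},\qquad \mathrm E\,C_\kappa(L)=\theta^{-k}(n\theta)_\kappa C_\kappa(\Sigma).\tag{5}$$
*These moments determine the distribution of $L$.*

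**Proof.** By scaling, we may assume that all $\lambda_i\ge1$. Put $Z=I_m-\Sigma^{-1}\ge0$. Then ${}_0F_0(-\theta\Sigma^{-1},L)=e^{-\theta\operatorname{tr}L}{}_0F_0(\theta Z,L)$ is a series of nonnegative terms. Applying (2) with $B=\theta I_n-D$ to each term and summing by (1), we obtain
$$\int{}_0F_0(D,L)f(L)\,d\ell=\prod_{i,j}(1-z_i)^\theta(1-d_j/\theta)^{-\theta}\Big(1-\frac{z_i}{1-d_j/\theta}\Big)^{-\theta}.$$
This is the first identity, and $D=0$ gives total mass one. The second follows by comparing coefficients of $C_\kappa(D)$ with (1). Taking $D$ scalar shows that $\operatorname{tr}L$ has an exponential moment, which gives the last assertion. ∎

For $m\ge n$, let $F_m$ be the distribution function (4) with $\Sigma=I_m$. For $m<n$, define $F_m$ by interchanging $m$ and $n$, and append $n-m$ zero eigenvalues. By (1), the moments (5) with $\Sigma=I_m$ then hold for every $m\ge1$. In particular, $F_1$ is the gamma distribution with shape $n\theta$ and rate $\theta$, which has mean $n$.

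**Lemma 2.** *We have*
$$\limsup_{m\to\infty}\Big(\int e^{tx}\,dF_m(x)\Big)^{1/m}\le\phi(t),\qquad 0<t<\theta,\tag{6}$$
$$\lim_{m\to\infty}F_m\big(m-t\sqrt{m/\theta}\big)\ge c\,t^{-N}e^{-nt^2/2},\qquad t\ge1.\tag{7}$$

**Proof.** For $\Sigma=I_m$ and $a=\theta(m-n+1)$, the density is $w(L)e^{-\theta\operatorname{tr}L}$ divided by the Laguerre–Selberg constant $c\,\theta^{-na}\prod_{j=0}^{n-1}\Gamma(a+j\theta)$. Bound each $\ell_1-\ell_j$ by $\ell_1$ and integrate over $\ell_2>\dots>\ell_n>0$. With $b=\theta(m+n-1)$, this gives
$$\int e^{tx}\,dF_m(x)\le c\,\frac{\Gamma(b)}{\Gamma(m\theta)}(1-t/\theta)^{-b},$$
and (6) follows.

Next put $\ell_j=m+x_j\sqrt{m/\theta}$. By dominated convergence, the $x_j$ have a limiting density proportional to $e^{-\sum x_j^2/2}\prod_{i<j}(x_i-x_j)^\beta$. Integrating it over the region where all $x_j\in[-t-1/t,-t]$ gives (7). ∎

## 3. Hyperbolic systems and standard Wishart elements

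A *hyperbolic system of degree $n$* consists of a finite-dimensional real vector space $V$, a vector $e$, and a homogeneous polynomial $h$ of degree $n$ with $h(e)=1$, such that $t\mapsto h(te-x)$ has only real roots for every $x\in V$. These roots $\ell_1(x)\ge\dots\ge\ell_n(x)$ are the *eigenvalues* of $x$. We write $x\ge0$ if they are nonnegative, and call $x$ a *unit of rank one* if they are $1,0,\dots,0$. The power sums $p_k(x)=\sum_j\ell_j(x)^k$ are polynomials.

Hermitian matrices over $\mathbb R$, $\mathbb C$ and $\mathbb H$ are examples, as are all Euclidean Jordan algebras. So is any linear space of Hermitian matrices of order $nr$ that contains the identity and in which every eigenvalue multiplicity is divisible by $r$.

By the theorem of Helton and Vinnikov [12], in the form given in [16], for any $x,y\in V$ there are real symmetric $n\times n$ matrices $A,B$ with
$$h(te-rx-sy)=\det(tI_n-rA-sB)\qquad\text{for all }r,s,t.\tag{8}$$
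Adding a vector with $p_2=0$ therefore changes no eigenvalues, and we always factor out such vectors. Then $|x|^2=p_2(x)$ is a Euclidean norm, with $\langle x,y\rangle=\operatorname{tr}AB$ and $\langle e,x\rangle=p_1(x)$. Every subspace containing $e$ is again a hyperbolic system.

By (8), each $\ell_j$ is 1-Lipschitz and $\ell_1$ is convex. Thus $\ell_1$ is the support function of
$$\Omega=\{u\in V:\langle u,x\rangle\le\ell_1(x)\text{ for all }x\}.$$
Every $u\in\Omega$ satisfies $|u|\le1$ and $\langle u,e\rangle=1$. By (8), $\Omega$ contains all units of rank one.

Let $T$ be the symmetric trilinear form with $T(x,x,x)=p_3(x)$. Define a commutative product by $\langle x\circ y,z\rangle=T(x,y,z)$, and write $x^2=x\circ x$. In the notation of (8), $\langle x^2,y\rangle=\operatorname{tr}A^2B$. The vector $e$ is the identity for this product.

Wei [23, Theorem 9.1] recently showed that the vanishing of a nonnegative defect of a hyperbolic polynomial forces a Jordan structure. The next lemma is a statement of this kind, and we claim no novelty for it. A proof is given in the appendix.

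**Lemma 3.** *For all $x$, we have $|x^2|^2\le p_4(x)$. If equality always holds, then $(V,\circ)$ is a Euclidean Jordan algebra, and the eigenvalues of $x^2$ are the squares of those of $x$.*

The following facts are in Faraut and Korányi [9, Chapters IV, V, VII and XI]. A simple Euclidean Jordan algebra of rank $n$ and Peirce constant $\beta$ exists exactly when $(\beta,n)$ is admissible, and it has dimension $N$. Its automorphisms act transitively on the units of rank one. If $P$ is uniformly distributed on these units and $g\sim F_1$ is independent of $P$, then $Y=gP$ satisfies
$$\mathrm E\,e^{\langle x,Y\rangle}=\det(e-x/\theta)^{-\theta},\qquad \ell_1(x)<\theta.\tag{9}$$
We call $Y$ a *standard Wishart element*. For $\beta=1,2,4$, it is distributed as $z^*z$, where $z$ is a standard Gaussian row vector.

**Theorem 1.** *Let $(\beta,n)$ be admissible and let $Y_1,Y_2,\dots$ be independent standard Wishart elements. For $m\ge n$ and $\Sigma>0$, the eigenvalues of $\sum_{i\le m}\lambda_iY_i$ have density (3), and so (4) holds. For every $m\ge1$, $\ell_1(Y_1+\dots+Y_m)\sim F_m$.*

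**Proof.** By (9), the Laplace transform of $\sum\lambda_iY_i$ at an element $x$ with eigenvalues $d_j$ is $\prod_{i,j}(1-\lambda_id_j/\theta)^{-\theta}$. The average of $e^{\langle kx,y\rangle}$ over automorphisms $k$ is ${}_0F_0$ evaluated at the eigenvalues of $x$ and $y$ [9, Chapter XI]. Averaging therefore gives (5), and Lemma 1 applies. ∎

For $(\beta,n)=(8,3)$, this model uses a uniform point of the Cayley plane in place of the outer product of a Gaussian octonion vector.

## 4. Characterization by the largest eigenvalue

For a random element $Y$ of $V$, put $K=\theta\operatorname{Cov}(Y)$. We write $\operatorname{Tr}$ for the trace of an operator on $V$. Two lemmas are needed. The first derives the algebraic structure from a bound on exponential moments and a bound on the rank of $K$. Its moment comparisons follow the idea of the inequalities of Welch [24] and Sidelnikov [18].

**Lemma 4.** *Let $Y\ge0$ be a random element of a hyperbolic system of degree $n$, with $g=\ell_1(Y)\sim F_1$. Suppose that*
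$$\mathrm E\,e^{t\langle u,Y\rangle}\le\phi(t)\qquad\text{for all }u\in\Omega,\ 0<t<\theta.\tag{10}$$
*Then $\mathrm EY=e$ and $Y=gP$, where $P$ is a unit of rank one. If also $\operatorname{rank}K\le N$, then the span of the support of $Y$ is a simple Euclidean Jordan algebra with rank $n$, Peirce constant $\beta$, identity $e$ and determinant $h$, and $Y$ is a standard Wishart element of it.*

**Proof.** Put $\alpha=1/\theta$. The function $\phi$ generates the moments $1$, $1+\alpha$, $(1+\alpha)(1+2\alpha),\dots$. By (10), the first moment of $\langle u,Y\rangle$ that differs from this sequence, if there is one, is smaller.

*Step 1: first moments.* We have $\langle u,\mathrm EY\rangle\le1$ on $\Omega$, so $\ell_1(\mathrm EY)\le1$. Hence
$$n=\mathrm Eg\le\mathrm E\,p_1(Y)=p_1(\mathrm EY)\le n.$$
Both inequalities are equalities. Thus $Y=gP$ has rank one and $\mathrm EY=e$.

*Step 2: second moments.* The first moments now agree, so $\langle u,Ku\rangle\le1$ on $\Omega$. Taking $u=P$ gives $\langle Y,KY\rangle\le|Y|^2$. Moreover,
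$$\langle e,Ke\rangle=\theta\operatorname{Var}g=n,\qquad\operatorname{Tr}K=\theta(\mathrm Eg^2-n)=N.$$
Taking expectations in the inequality gives $n+\alpha\operatorname{Tr}K^2\le n+\alpha N$. Therefore
$$N^2=(\operatorname{Tr}K)^2\le\operatorname{rank}K\cdot\operatorname{Tr}K^2\le N^2.$$
So $K$ is the orthogonal projection onto a subspace of dimension $N$. This subspace contains $e$, because $\langle e,Ke\rangle=|e|^2$, and it is the span of the support of $Y$. We replace $V$ by it. Then
$$\mathrm E\,Y\otimes Y=e\otimes e+\alpha\,\mathrm{Id}.\tag{11}$$

*Step 3: an upper bound for $T$.* For $y$ of rank one, (8) gives
$$y^2=\langle e,y\rangle y,\qquad\partial_y^2p_4(x)=8\operatorname{tr}A^2B^2+4\operatorname{tr}ABAB=8\langle e,y\rangle\langle x^2,y\rangle+4\langle x,y\rangle^2.$$
Put $y=Y$ and take expectations, using (11) and $\partial_e^2p_4=12p_2$. For an orthonormal basis $(b_i)$ of $V$ and the Laplacian $\Delta$, we obtain
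$$\sum_ib_i^2=\frac Nn\,e,\qquad\tfrac14\Delta p_4=\{3+(2n-3)\theta\}p_2+\theta p_1^2.\tag{12}$$
Let $G$ be a standard Gaussian vector in $V$, and let $\|\cdot\|$ be the Euclidean norm on tensors. Wick's formula and Gaussian integration by parts give
$$\mathrm E|G^2|^2=2\|T\|^2+N^2/n,\qquad\mathrm E\,p_4(G)=\tfrac14\mathrm E\,\Delta p_4(G)=\{3+(2n-3)\theta\}N+\theta n.$$
Substituting the value of $N$, we find
$$\mathrm E\{p_4(G)-|G^2|^2\}=2(\tau-\|T\|^2),\qquad\tau=n+\tfrac32\theta n(n-1)+\tfrac12\theta^2n(n-1)(n-2).\tag{13}$$
By Lemma 3, $\|T\|^2\le\tau$.

*Step 4: third moments give the opposite bound.* Let $\gamma=(1+\alpha)(1+2\alpha)$. For a unit $u$ of rank one, (11) gives $\mathrm E\langle u,Y\rangle^2=1+\alpha$, and hence $\mathrm E\langle u,Y\rangle^3\le\gamma$. Put $\Psi=\mathrm E\,Y^{\otimes3}$. With an independent copy $Y'$ of $Y$,
$$\|\Psi\|^2=\mathrm E\langle Y,Y'\rangle^3\le\gamma\,\mathrm Eg^3.$$
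Let $Q$ be the symmetric tensor of the cubic form $p_1p_2$, and put $\Phi=e^{\otimes3}+3\alpha Q+2\alpha^2T$. Since $\Phi(P,P,P)=\gamma$, we have $\langle\Psi,\Phi\rangle=\gamma\,\mathrm Eg^3$. Consequently,
$$0\le\|\Psi-\Phi\|^2\le\|\Phi\|^2-\gamma\,\mathrm Eg^3.\tag{14}$$

For a symmetric tensor $R$, we have $\langle e^{\otimes3},R\rangle=R(e,e,e)$ and $\langle Q,R\rangle=\sum_iR(e,b_i,b_i)$. Thus the inner products of $e^{\otimes3}$ with $e^{\otimes3}$, $Q$, $T$ are $n^3$, $n^2$, $n$, while $\|Q\|^2=n(N+2)/3$ and $\langle Q,T\rangle=N$. It follows that
$$\|\Phi\|^2=n^3+6\alpha n^2+4\alpha^2n+3\alpha^2n(N+2)+12\alpha^3N+4\alpha^4\|T\|^2.$$
Since $\mathrm Eg^3=n(n+\alpha)(n+2\alpha)$, the right side of (14) equals $4\alpha^4(\|T\|^2-\tau)$.

Hence $\|T\|^2=\tau$. By (13), the nonnegative polynomial $p_4(x)-|x^2|^2$ vanishes identically. By Lemma 3, $V$ is a Euclidean Jordan algebra.

*Step 5: identification of the algebra.* Write $J_x$ for multiplication by $x$. From $p_4=|x^2|^2$ we get $\frac14\nabla p_4=x\circ x^2$, and so $\frac14\Delta p_4=\operatorname{Tr}(J_{x^2}+2J_x^2)$.

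Take any Jordan frame $e_1,\dots,e_r$. Put $k_i=|e_i|^2=p_1(e_i)>0$, so that $\sum k_i=n$, and let $d_{ij}$ be the dimensions of the Peirce spaces. For $x=\sum a_ie_i$, the operator $J_x$ acts as $a_i$ on $\mathbb Re_i$ and as $(a_i+a_j)/2$ on the $(i,j)$ Peirce space. Thus (12) becomes
$$3\sum_ia_i^2+\sum_{i<j}d_{ij}(a_i^2+a_ia_j+a_j^2)=\{3+(2n-3)\theta\}\sum_ik_ia_i^2+\theta\Big(\sum_ik_ia_i\Big)^2.$$
The coefficient of $a_ia_j$ gives $d_{ij}=\beta k_ik_j$. The coefficient of $a_i^2$ then gives $(1-k_i)(1+\theta k_i)=0$. Hence $k_i=1$, $r=n$ and $d_{ij}=\beta$. All Peirce spaces are nonzero, so the algebra is simple.

By Lemma 3, $p_k(x)=p_1(x^k)=\sum a_i^k$ whenever $k$ is a power of two. Applying this to $x+te$ and expanding in $t$ gives the same identity for all $k$. So the $a_i$ are the eigenvalues of $x$, and $h$ is the Jordan determinant.

*Step 6: identification of the distribution.* Average the left side of (10) over uniformly distributed units $u$ of rank one. By invariance, the result depends only on the distribution of $g$, so it equals $\phi(t)$ by (9). By continuity, (10) is therefore an equality for every such $u$.

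Let $Y^\circ$ be a standard Wishart element. The tensor $\mathrm E\,Y^{\otimes k}-\mathrm E\,(Y^\circ)^{\otimes k}$ is orthogonal to all the tensors $u^{\otimes k}$ and lies in their span. It is therefore zero. Since exponential moments exist, $Y$ and $Y^\circ$ have the same distribution. ∎

The second lemma shows that the lower tail controls the rank of $K$, with constants that do not depend on $\dim V$. Put $\nu=\lfloor N\rfloor$, and let $\rho(K)$ be the sum of the eigenvalues of $K$ other than the $\nu$ largest.

**Lemma 5.** *Let $S_m$ be a sum of $m$ independent copies of a random element $Y$ of a hyperbolic system of degree $n$, with $\mathrm E|Y|^3<\infty$. Let $t\ge2$, and suppose that $\rho(K)\ge\rho>0$, $|\mathrm EY-e|\le1/m$ and $|\langle e,Ke\rangle-n|\le t^{-2}$. Then*
$$\Pr\big\{\ell_1(S_m)\le m-t\sqrt{m/\theta}\big\}\le c\,\rho^{-\nu/2}\,t^{-\nu-1}e^{-nt^2/2}+c_t\,\frac{1+\mathrm E|Y|^3}{\sqrt m}.$$

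**Proof.** The event is $\ell_1(Z)\le-t$, where $Z=\sqrt{\theta/m}\,(S_m-me)$. If $\ell_1(x)\le-t$, the eigenvalues of $x+te$ are nonpositive, so $|x+te|\le-p_1(x+te)$. Then
$$\psi(x):=(|x+te|^2+t^{-2})^{1/2}+p_1(x+te)\le1/t.$$
Choose a smooth function $\chi$ with values in $[0,1]$, equal to one on $(-\infty,1/t]$ and to zero on $[2/t,\infty)$. The first three derivatives of $\chi\circ\psi$ have operator norms at most $c_t$.

Let $G\sim\mathcal N(0,K)$. Since $|\mathrm EZ|\le\sqrt{\theta/m}$, Lindeberg's replacement of the summands by Gaussian vectors bounds the probability by
$$\mathrm E\,\chi(\psi(G))+c_t(1+\mathrm E|Y|^3)/\sqrt m.$$
The first term is at most $\Pr(|G+te|\le s)$, where $s=2/t-nt-p_1(G)$.

Put $v=\langle e,Ke\rangle$. Given $s$, the vector $G$ is Gaussian with covariance $K'=K-v^{-1}Ke\otimes Ke$. By interlacing, the eigenvalues of $K'$ sum to at least $\rho$ after any $\nu-1$ of them are removed. Their elementary symmetric function of degree $\nu$ is therefore at least $\rho^\nu/\nu!$. For $s>0$, Markov's inequality applied to $\exp\{-|G+te|^2/(2s^2)\}$ gives
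$$\Pr(|G+te|\le s\mid s)\le e^{1/2}\det(\mathrm{Id}+K'/s^2)^{-1/2}\le c\,\rho^{-\nu/2}s^\nu.$$
Finally, $p_1(G)\sim\mathcal N(0,v)$, so the density of $s$ on $(0,\infty)$ is at most $c\,e^{-nt^2/2}e^{-ts/2}$. Integration over $s$ completes the proof. ∎

**Theorem 2.** *Let $\beta>0$ and $n\ge2$. Let $Y_1,Y_2,\dots\ge0$ be i.i.d. elements of a hyperbolic system of degree $n$ with $\ell_1(Y_1)\sim F_1$, and put $S_m=Y_1+\dots+Y_m$. Then exactly one of the following holds.*

*(a) The pair $(\beta,n)$ is admissible. The span of the support of $Y_1$ is a simple Euclidean Jordan algebra with rank $n$, Peirce constant $\beta$ and determinant $h$, and $Y_1$ is a standard Wishart element of it.*

*(b) For every sufficiently large $m$, there is an $x$ with $\Pr\{\ell_1(S_m)>x\}>1-F_m(x)$.*

**Proof.** By Theorem 1, (a) excludes (b). Suppose that (b) fails. Then for infinitely many $m$ we have $\Pr\{\ell_1(S_m)\le x\}\ge F_m(x)$ for all $x$. For these $m$ and all $u\in\Omega$,
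$$\big(\mathrm E\,e^{t\langle u,Y_1\rangle}\big)^m\le\mathrm E\,e^{t\ell_1(S_m)}\le\int e^{tx}\,dF_m(x).$$
So (6) implies (10). The first part of Lemma 4 gives $\mathrm EY_1=e$ and $\langle e,Ke\rangle=n$.

If $\rho(K)>0$, then Lemma 5 and (7), with $m\to\infty$, give
$$t^{-N}\le c\,\rho(K)^{-\nu/2}\,t^{-\nu-1}\qquad\text{for all }t\ge2.$$
This is impossible, because $\nu+1>N$. Hence $\operatorname{rank}K\le\nu\le N$, and Lemma 4 gives (a). ∎

For the classical algebras, Theorem 2 says that no other distribution of the rows with the same mean square length improves on the Gaussian one in every size.

**Corollary 1.** *Let $z_1,z_2,\dots$ be i.i.d. row vectors in $\mathbb R^n$, $\mathbb C^n$ or $\mathbb H^n$ with $\mathrm E|z_1|^2=n$. Suppose that, for $m=1$ and infinitely many other $m$, the spectral norm of the matrix with rows $z_1,\dots,z_m$ is stochastically no larger than for standard Gaussian rows. Then $z_1^*z_1$ has the same distribution as for a standard Gaussian row.*

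**Proof.** Stochastically ordered variables with equal means have the same distribution, so $|z_1|^2\sim F_1$. Thus (a) holds for $Y_i=z_i^*z_i$. The algebra in (a) has dimension $N$, so it is the whole space of Hermitian matrices. ∎

## 5. A uniform lower bound for non-admissible parameters

Theorem 2 does not rule out models of increasing dimension that approximate the formula arbitrarily well. Nor does it cover dependent terms. The next theorem addresses both possibilities.

**Theorem 3.** *Suppose that $n\ge2$ and $(\beta,n)$ is not admissible. There are $\eta>0$ and $m_0$, depending only on $\beta$ and $n$, with the following property. Let $Y_1,\dots,Y_{m_0}\ge0$ be random elements of a hyperbolic system of degree $n$, such that the variables $\ell_1(Y_i)$ are pairwise independent with distribution $F_1$. Then, for some nonempty $I\subset\{1,\dots,m_0\}$ and some $x$,*
$$\Pr\Big\{\ell_1\Big(\sum_{i\in I}Y_i\Big)>x\Big\}\ge1-F_{|I|}(x)+\eta.$$

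**Proof.** Suppose not. Then for every $M$ there is such a family of size $M$, in some system $V_M$, for which every excess is less than $1/M$. Let $\mu$ be its empirical distribution, with mean $\bar y$ and covariance $K/\theta$. Let $S_m$ be a sum of $m$ independent draws from $\mu$. The indices drawn are distinct with probability tending to one. Hence, for all $m$ and $x$,
$$\liminf_{M\to\infty}\Pr\{\ell_1(S_m)\le x\}\ge F_m(x).\tag{15}$$

*Step 1: most empirical distributions nearly satisfy (10).* Write $g=\ell_1(y)$. By the weak law of large numbers, the $\mu$-average of any $F_1$-integrable function of $g$ converges in probability to its $F_1$-mean. For $0<t<\theta$ and $R>0$, put
$$H_R=\max_{u\in\Omega}\int_{g\le R}e^{t\langle u,y\rangle}\,d\mu(y).$$
Then $H_R^m\le\mathrm E[\exp(t\min\{\ell_1(S_m),mR\})\mid\mu]$. By (15), $\limsup_M\mathrm E\,H_R^m\le\int e^{tx}dF_m$. Since $m$ is arbitrary, Markov's inequality and (6) give $H_R\le\phi(t)+o_P(1)$.

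The omitted part of the integral is at most $\int_{g>R}e^{tg}d\mu$, whose limit in probability tends to zero as $R\to\infty$. Therefore
$$\max_{u\in\Omega}\int e^{t\langle u,y\rangle}\,d\mu(y)\le\phi(t)+o_P(1).\tag{16}$$

By Jensen's inequality with $t$ arbitrarily small, $\ell_1(\bar y)\le1+o_P(1)$. On the other hand, $p_1(\bar y)\ge\int g\,d\mu\to n$. Thus $|\bar y-e|\to0$ and $\int(p_1-g)\,d\mu\to0$ in probability. Since $0\le p_1-g\le ng$ and the third moments of $g$ converge, also $\langle e,Ke\rangle\to n$.

By a diagonal argument, there are events $\mathcal G_M$ with probability tending to one on which the following hold uniformly:

- (16) holds for each rational $t\in(0,\theta)$;
- $|\bar y-e|\to0$ and $\langle e,Ke\rangle\to n$;
- the distribution and the third moment of $g$ under $\mu$ converge to those of $F_1$.

*Step 2: some of them are nearly $\nu$-dimensional.* We claim that $\inf_{\mathcal G_M}\rho(K)\to0$. Otherwise $\rho(K)\ge\rho>0$ on $\mathcal G_M$ along a subsequence. Apply Lemma 5 conditionally on $\mu$, with $m$ and $t$ fixed, and let $M\to\infty$. By (15),
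$$F_m\big(m-t\sqrt{m/\theta}\big)\le c\,\rho^{-\nu/2}t^{-\nu-1}e^{-nt^2/2}+c_t/\sqrt m.$$
Letting $m\to\infty$ and then $t\to\infty$ contradicts (7). We may therefore choose realizations $\mu_M$ from $\mathcal G_M$ with $\rho(K_M)\to0$.

*Step 3: passage to a limit.* Let $\pi_M$ be the orthogonal projection onto the span $U_M$ of $e$ and $\nu$ leading eigenvectors of $K_M$, or all of them if there are fewer. Then
$$\int|y-\pi_My|^2\,d\mu_M\le|\bar y_M-e|^2+\rho(K_M)/\theta\to0.\tag{17}$$
Along a subsequence, we identify all the $U_M$ isometrically with one space $U$, preserving $e$. The restricted polynomials satisfy $|h_M(x)|\le|x|^n$, so they converge along a further subsequence. The limit is hyperbolic of degree $n$ with $p_2(x)=|x|^2$, and the eigenvalue functions converge locally uniformly.

The images of $\mu_M$ under $\pi_M$ have bounded third moments. We may assume that they converge to the distribution of a random element $Y$ of $U$. By (17) and the Lipschitz property of eigenvalues, $Y\ge0$ and $\ell_1(Y)\sim F_1$. The covariances converge as well, so $\operatorname{Cov}(Y)$ has rank at most $\nu$.

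The support function of $\pi_M\Omega_M$ is the largest eigenvalue on $U_M$. These sets therefore converge to the set $\Omega$ of the limit system. For $u\in\Omega$, choose $u_M\in\Omega_M$ with $\pi_Mu_M\to u$. By (17), the distribution of $\langle u_M,y\rangle$ under $\mu_M$ converges to that of $\langle u,Y\rangle$. Now (16) and Fatou's lemma give (10) for rational $t$, and continuity gives it for all $t$. By Lemma 4, $(\beta,n)$ is admissible, a contradiction. ∎

This yields the converse of Theorem 1 in the setting of [17], where $m$ is fixed and $\Sigma$ varies.

**Corollary 2.** *Suppose that $n\ge2$, $(\beta,n)$ is not admissible and $m\ge\max(m_0,n)$. In no hyperbolic system of degree $n$ are there random elements $Y_1,\dots,Y_m\ge0$, with pairwise independent $\ell_1(Y_i)$, such that $\ell_1(\sum\lambda_iY_i)$ has distribution (4) for every $\Sigma>0$.*

**Proof.** Let $\lambda_i=1$ for $i\in I$, and let the other $\lambda_i$ tend to zero. The moments (5) converge to those for $\Sigma=I_{|I|}$. Hence $\ell_1(\sum_{i\in I}Y_i)\sim F_{|I|}$ for every nonempty $I$, which contradicts Theorem 3. ∎

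The restriction to large $m$ cannot be removed. The following example shows that $m_0>\beta+2$ when $n=2$.

**Theorem 4.** *Let $n=2$, $\beta>0$ and $2\le m\le\beta+2$. There are random elements $Y_1,\dots,Y_m\ge0$ of a hyperbolic system of degree two, with independent $\ell_1(Y_i)\sim F_1$, such that the eigenvalues of $\sum\lambda_iY_i$ have density (3) for every $\Sigma>0$.*

**Proof.** By Theorem 1, we may assume that $\beta+1>m-1$. Let $S$ be a real $m\times m$ Wishart matrix with identity covariance and $\beta+1$ degrees of freedom. Write its correlation matrix $R$ as the Gram matrix of unit vectors $v_1,\dots,v_m\in\mathbb R^m$. On $\mathbb R\oplus\mathbb R^m$, take $e=(1,0)$ and $h(s,v)=s^2-v\cdot v$. Put $Y_i=\frac12g_i(1,v_i)$, where the $g_i\sim F_1$ are independent of each other and of $R$.

Any symmetric polynomial in the two eigenvalues of $\sum\lambda_iY_i$ is a polynomial in the $\lambda_ig_i$ and the $R_{ij}$. The matrix $R$ is independent of the diagonal of $S$, and its distribution is invariant under changes of sign of the $v_i$. So each mixed moment of $R$ is either zero or a ratio of mixed moments of $S$, which are polynomials in $\beta$.

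The expectation of a fixed symmetric polynomial is therefore rational in $\beta$. By (5), so is its expectation under (3). For large integers $\beta$, $R$ is the Gram matrix of independent uniform unit vectors in $\mathbb R^{\beta+1}$, and the two expectations agree by Theorem 1. They therefore agree identically, and Lemma 1 completes the proof. ∎

## 6. Conclusion

We have determined the range of the formula of Shimizu and Hashiguchi among sums of i.i.d. positive semidefinite elements of hyperbolic systems of degree $n\ge2$. Beyond $\beta=1,2,4$, it extends to all integers $\beta$ for $n=2$ and to $\beta=8$ for $n=3$, and no further. In these cases the distributions $F_m$ determine both the algebra and the distribution of the terms. The lower tail bounds the dimension, and the upper tail then forces the Jordan identity.

The constants $\eta$ and $m_0$ in Theorem 3 come from a compactness argument, and we have not made them explicit. Our proofs also require the degree to be $n$. Whether i.i.d. matrices of larger order, with no restriction on multiplicities, can reproduce every $F_m$ for a non-admissible pair remains open.

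## Appendix. Proof of Lemma 3

Put $x^{[k]}=\nabla p_{k+1}(x)/(k+1)$, so that $x^{[2]}=x^2$. In the notation of (8), $\langle x^{[k]},y\rangle=\operatorname{tr}A^kB$. Taking $y=x^{[k]}$ gives $\operatorname{tr}B^2=\operatorname{tr}A^kB$, and hence
$$p_{2k}(x)-|x^{[k]}|^2=\operatorname{tr}(A^k-B)^2\ge0.\tag{18}$$
The case $k=2$ is the asserted inequality.

Suppose that equality holds for all $x$. Then $B=A^2$ for $y=x^2$. So $x^2$ has eigenvalues $\ell_j^2$, and $x+sx^2$ has eigenvalues $\ell_j+s\ell_j^2$. Put $x^3=x\circ x^2$ and $q=x^2\circ x^2$, and write $p_k$ for $p_k(x)$. We have
$$\langle x^2,q\rangle=p_3(x^2)=p_6,\qquad|q|^2=p_4(x^2)=p_8.$$
Differentiating $p_4=|x^2|^2$ gives $x^{[3]}=x^3$. The assumed equality at $x+sx^2$ reads
$$|x^2+2sx^3+s^2q|^2=\sum_j(\ell_j+s\ell_j^2)^4.$$
The coefficients of $s$ and $s^2$ give $\langle x^2,x^3\rangle=p_5$ and $|x^3|^2=p_6$. Thus (18) is an equality for $k=3$. Hence $B=A^3$ for $y=x^3$, and $\langle x^{[5]},x^3\rangle=p_8$.

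Differentiating $p_5=\langle x^2,x^3\rangle$ and $p_6=\langle x^2,q\rangle$ gives
$$5x^{[4]}=q+4\,x\circ x^3,\qquad x^{[5]}=x\circ q.$$
It follows that $\langle x\circ x^3,q\rangle=\langle x^3,x^{[5]}\rangle=p_8$, and so $\langle x^{[4]},q\rangle=p_8$. By (18),
$$|x^{[4]}-q|^2\le p_8-2p_8+p_8=0.$$
Therefore $x\circ x^3=x^2\circ x^2$. Differentiating this identity, with $J_x$ denoting multiplication by $x$, gives
$$J_{x^3}+J_xJ_{x^2}+2J_x^3=4J_{x^2}J_x.$$
All multiplication operators are self-adjoint, so subtracting the adjoint gives $5(J_xJ_{x^2}-J_{x^2}J_x)=0$. This is the Jordan identity. ∎
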